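# A Sharp Radius Threshold for Adversarial Contrastive Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adversarial contrastive learning (ACL) trains one representation that is meant to be robust on many downstream tasks. Existing theory bounds the downstream adversarial risk by the adversarial contrastive risk, but does not say when the latter can be small. We ask whether it suffices that the tasks have robust classifiers of their own. For $\ell_p$ attacks the answer changes at exactly
$$\kappa_p=2^{\max\{1/p,\;1-1/p\}},$$
which is $\sqrt2$ for $\ell_2$ and $2$ for $\ell_1$ and $\ell_\infty$. For $\kappa>\kappa_p$, one shared classifier has adversarial risk at radius $\epsilon$ within a dimension-free factor of the average task-specific Bayes risk at radius $\kappa\epsilon$, for all task sizes at once. For non-overlapping classes, minimizing the ACL risk over query and key encoders attains such a bound. For $\kappa<\kappa_p$, there are models whose tasks can be solved at radius $\kappa\epsilon$ with exponentially small error, while every mean, prototype or zero-shot classifier is essentially at chance on binary tasks at radius $\epsilon$. In these models the zero representation is a global minimizer of the ACL hinge risk.

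**Keywords:** Robustness, Contrastive learning, Adversarial Bayes risk, Mean classifier, Phase transition.

## 1 Introduction

Small perturbations of the input can change the prediction of a deep network (Szegedy et al., 2014). Adversarial training (Madry et al., 2018) is the standard defense, but it can require much more data than ordinary training (Schmidt et al., 2018), and it has to be repeated for every task.

Adversarial contrastive learning (Kim et al., 2020; Jiang et al., 2020) aims to pay this cost once. An encoder is trained adversarially on similar and dissimilar examples. A new task is then solved by comparing the feature of an input with one vector per class. Robust zero-shot classifiers (Mao et al., 2023) are used in the same way.

Zou and Liu (2023) gave a theory for this procedure. They proved that the adversarial contrastive risk of an encoder bounds the average adversarial risk of its mean classifier. Such a bound is informative only if some encoder has small adversarial contrastive risk, so it leaves open the premise of the method: *if the downstream tasks can be solved robustly one at a time, can one representation solve them together, and does ACL find it?*

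Without an adversary, sharing is free, because ranking the classes by likelihood is Bayes optimal for all tasks simultaneously. With an adversary, one perturbed input can be reached from several classes, and the decisions that different tasks require there can form a cycle. We determine exactly how much attack radius must be given up to resolve these cycles.

- **Above the threshold.** For any norm, the loss from sharing is at most a constant times a packing number of the unit ball (Theorem 5). ACL attains a bound of the same form (Theorem 7 and Corollary 8). For $\ell_p$ and a radius ratio $\kappa>\kappa_p$, the factor does not depend on the dimension, the number of classes or the task size.
- **Below the threshold.** For every $\kappa<\kappa_p$, sharing can raise the binary adversarial error from exponentially small to almost $1/2$, and ACL can collapse to the zero representation (Theorem 11). This happens with unlimited data and unlimited model capacity.

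§2 reviews earlier work and §3 fixes the setting. §4 contains the upper bounds and §5 the matching lower bounds. §6 concludes, and the proofs are in Appendix A.

## 2 Related Work

**Adversarial Robustness.** Bhagoji et al. (2019) and García Trillos et al. (2023) describe the optimal adversarial risk of a single task by optimal transport. Dai et al. (2023) use conflict hypergraphs, and derive lower bounds on a multi-class risk from its binary subproblems. We also use conflicts between examples, but we bound a shared classifier from above in terms of the subproblems. Meunier et al. (2022) show that convex surrogates can be inconsistent under attack. Our obstruction is different, since it applies to every shared classifier however it is trained. Comparisons between two radii appear in tolerant robust learning (Ashtiani et al., 2023), and a factor of two appears in detection (Tramèr, 2022) and in transductive learning (Montasser et al., 2022). Those results concern one task.

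**Contrastive Learning.** The latent class model, the mean classifier and the block objective are due to Saunshi et al. (2019). Lei et al. (2023) improve the dependence on the number of negatives. Li et al. (2026) prove that, without an adversary, contrastive learning is consistent for a downstream ranking criterion. Also without an adversary, pairwise decisions can be turned into a ranking at the cost of a constant factor in regret (Balcan et al., 2008). Theorem 11 shows that under attack no such conversion exists at the same radius.

**Adversarial Contrastive Learning.** Zou and Liu (2023) is the closest work, and Ghanooni et al. (2024) reduce the dependence of its estimation error on the number of negatives. Nern et al. (2023) bound downstream robustness by the robustness of a given representation. Xing et al. (2024) explain transfer through feature purification in a specific data model. To our knowledge, none of these works compares ACL with the task-specific adversarial Bayes risk for general class distributions.

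Our proofs use several classical tools. The $\ell_p$ packing inequality is known (Wells and Williams, 1975). The embedding in Lemma 15 is a variant of the mod-2 homology cover of a graph, as used by Arzhantseva et al. (2012). Tournaments that agree with no ordering go back to Erdős and Moon (1965).

## 3 Problem Setup

### 3.1 Latent Classes and Tasks

Fix a norm on $\mathbb R^m$, and let $B(x,\epsilon)$ be the closed ball. A *model* consists of a finite set $\mathcal C$ of classes, a distribution $\rho$ with full support on $\mathcal C$, and a compactly supported Borel distribution $\mathcal D_c$ for each class.

The model is *non-overlapping* if there is a Borel partition $(X_c)$ of $\mathbb R^m$ with $\mathcal D_c(X_c)=1$, so that a clean input determines its class. It is *$\epsilon$-separated* if the supports of distinct classes are at distance greater than $\epsilon$, so that an attack never produces a clean input of another class.

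A task is a tuple $\mathcal T=(c_0,\dots,c_k)\sim\rho^{k+1}$. An example of the task has a uniform label $i\in\{0,\dots,k\}$ and an input $x\sim\mathcal D_{c_i}$.

**Definition 1 (Average Adversarial Bayes Risk).** With the infimum over all Borel classifiers,
$$R_k^*(\epsilon)=\mathbb E_{\mathcal T}\ \inf_h\ \mathbb P\big[\exists z\in B(x,\epsilon):h(z)\ne i\ \big|\ \mathcal T\big].$$

Here every task has its own classifier. A class drawn twice counts as two labels, as it does in the contrastive loss. Merging such labels changes $R_k^*$ by at most $k\tau$, where $\tau=\sum_c\rho(c)^2$. Events that involve "$\exists z$" are analytic, and we use completed measures.

### 3.2 Evaluation Metric for Shared Representations

**Definition 2 (Score).** A score is a Borel function $s:\mathbb R^m\times\mathcal C\to\mathbb R$. On each task it predicts the class with the largest value. Counting ties as errors, its average adversarial risk is
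$$R_k(s,\epsilon)=\mathbb P\big[\exists z\in B(x,\epsilon),\ \exists l\in[k]:\ s(z,c_l)\ge s(z,c_0)\big],\qquad x\sim\mathcal D_{c_0}.$$

Scores include every head in which the parameters of a class do not depend on the other classes in the task. Examples are nearest-prototype classifiers, zero-shot classifiers, and a $|\mathcal C|$-way network restricted to the classes of the task.

An *encoder* is a locally bounded Borel map from $\mathbb R^m$ to a Euclidean space. The *mean classifier* of a query encoder $f$ and a key encoder $g$ is the score
$$s_{f,g}(z,c)=f(z)^\top\mathbb E_{y\sim\mathcal D_c}\,g(y).$$
The tied case $f=g$ is the mean classifier of Saunshi et al. (2019) and Zou and Liu (2023). Two encoders are used, for example, by Radford et al. (2021).

### 3.3 Adversarial Contrastive Risk

Let $\ell$ be the hinge loss $\max\{0,1-\min_l v_l\}$ or the logistic loss $\log_2(1+\sum_l e^{-v_l})$.

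**Definition 3 (ACL Risk).** Draw $(c_0,\dots,c_k)\sim\rho^{k+1}$ and $x\sim\mathcal D_{c_0}$. Let $\bar g_l$ be the average of $g$ over $b$ fresh samples from $\mathcal D_{c_l}$. Define
$$L_{k,b}(f,g)=\mathbb E\sup_{z\in B(x,\epsilon)}\ell\Big(\big\{f(z)^\top(\bar g_0-\bar g_l)\big\}_{l=1}^k\Big).$$

For $f=g$, the case $b=1$ is the surrogate risk of Zou and Liu (2023), and the case $k=1$ is their block risk. Both losses are convex and nonnegative, and they are at least $1$ when some coordinate is nonpositive. As in that paper, Jensen's inequality applied to the $\bar g_l$ gives
$$R_k(s_{f,g},\epsilon)\le L_{k,b}(f,g).\tag{1}$$

## 4 Theoretical Analysis above the Threshold

Let $N(\kappa)$ be the largest number of points in $B(0,1)$ whose pairwise distances all exceed $\kappa$.

**Lemma 4** (proof in Appendix A.1). *For every norm, $N(\kappa)\le(1+2/\kappa)^m$, and $N(\kappa)=1$ for $\kappa\ge2$. For the $\ell_p$ norm with $p<\infty$ and $\kappa>\kappa_p$,*
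$$N(\kappa)\le\frac1{1-(\kappa_p/\kappa)^p}.$$

### 4.1 One Representation for All Tasks

**Theorem 5** (proof in Appendix A.2). *For every norm, every model and every $\epsilon>0$, there is a score $s$ such that*
$$R_k(s,\epsilon)\le22\,N(\kappa)\,R_k^*(\kappa\epsilon)\qquad\text{for all }k\ge1\text{ and all }\kappa>0.$$
*If the model is non-overlapping, $s$ can be taken to be the tied mean classifier $s_{f,f}$ of an encoder $f:\mathbb R^m\to\mathbb R^{|\mathcal C|}$.*

**Remark 6.** The right side allows an unrelated classifier for each of the $|\mathcal C|^{k+1}$ tasks, and no common structure is assumed. The left side uses the same score for every task size. The factor is $22$ for any norm at $\kappa=2$. For $\ell_2$ it is at most $22\kappa^2/(\kappa^2-2)$ at any $\kappa>\sqrt2$.

### 4.2 Guarantee for Adversarial Contrastive Learning

The next theorem bounds the quantity that earlier guarantees assume to be small.

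**Theorem 7** (proof in Appendix A.3). *Let $\ell$ be the hinge loss and let the model be non-overlapping. For every norm, all $k,b\ge1$ and all $\kappa,\epsilon>0$,*
$$L^*_{k,b}:=\inf_{f,g}L_{k,b}(f,g)\le44\,N(\kappa)\,R_k^*(\kappa\epsilon),$$
*where $f$ and $g$ range over continuous encoders into $\mathbb R^{|\mathcal C|}$. If the model is $\epsilon$-separated, the bound also holds under the constraint $f=g$.*

Let $\mathcal F$ be a class of encoder pairs whose adversarial losses form a class $\mathcal G$ bounded by $B_0$. Let $(\hat f,\hat g)$ minimize the empirical ACL risk on a set $\mathcal S$ of $M$ independent tuples. Write $\mathcal R_{\mathcal S}(\mathcal G)$ for the unnormalized empirical Rademacher complexity. The standard uniform convergence bound, in the form used by Zou and Liu (2023, Appendix A.1), says that with probability at least $1-\delta$,
$$L_{k,b}(\hat f,\hat g)\le\inf_{\mathcal F}L_{k,b}+AG_M,\qquad AG_M=O\Big(\frac{\mathcal R_{\mathcal S}(\mathcal G)}M+B_0\sqrt{\frac{\log(2/\delta)}M}\Big).$$
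Together with (1) and Theorem 7, this gives an oracle inequality.

**Corollary 8.** *In the setting of Theorem 7, with probability at least $1-\delta$,*
$$R_k(s_{\hat f,\hat g},\epsilon)\le44\,N(\kappa)\,R_k^*(\kappa\epsilon)+\Big(\inf_{\mathcal F}L_{k,b}-L^*_{k,b}\Big)+AG_M.$$
*For an $\epsilon$-separated model, $L^*_{k,b}$ may be replaced by the infimum over tied continuous encoders.*

**Remark 9.** The middle term is an approximation error. It vanishes along increasing classes of networks that approximate every continuous pair uniformly on compact sets. Thus ACL competes with the best supervised robust classifiers, although its downstream head is only a mean of clean features.

The logistic loss costs one logarithmic factor. For $\lambda>0$ we have
$$\ell_{\rm logistic}(\lambda v)\le\big(ke^{-\lambda}+\lambda\,\ell_{\rm hinge}(v)\big)/\ln2.$$
If $a$ is the bound in Theorem 7, scaling both encoders by $\sqrt\lambda$ with $\lambda=\ln(e+k/a)$ shows that the optimal logistic risk is $O(a\ln(e+k/a))$.

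## 5 Lower Bounds below the Threshold

### 5.1 A Small Example

**Example 10.** Let the inputs be $|\mathcal C|\times|\mathcal C|$ matrices with the entrywise $\ell_\infty$ norm, and let $\rho$ be uniform. For $a\ne c$, let $x^{c,a}$ have entry $1$ at $(c,c')$ and entry $-1$ at $(c',c)$ for every $c'\notin\{c,a\}$, and zeros elsewhere. Let $\mathcal D_c$ be uniform on the points $x^{c,a}$.

For distinct $c,c'$, the sign of entry $(c,c')$ solves the binary task at every radius below $1$, with error at most $1/(|\mathcal C|-1)$.

Now take distinct classes $1,2,3$. The matrices $x^{1,3},x^{2,1},x^{3,2}$ have disjoint supports, so half of their sum, $z$, is within $1/2$ of each. A score that is robust on these points against the classes $2,3,1$, respectively, must satisfy
$$s(z,1)>s(z,2)>s(z,3)>s(z,1).$$
This is impossible. Averaging over triples gives $R_1(s,1/2)\ge1/3-O(1/|\mathcal C|)$ for every score.

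### 5.2 General $\ell_p$ Attacks

**Theorem 11** (proof in Appendix A.4). *Let $1\le p\le\infty$, $0<\kappa<\kappa_p$ and $\eta>0$. There are $\gamma>0$ and $m_0$ such that, for all $m\ge m_0$ and $\epsilon>0$, some non-overlapping model in $(\mathbb R^m,\|\cdot\|_p)$ with uniform $\rho$ satisfies the following for all $k,b\ge1$.*

*(a) $R_k^*(\kappa\epsilon)\le k\,e^{-\gamma m}$.*

*(b) $R_k(s,\epsilon)\ge\frac12-\eta$ for every score $s$.*

*(c) $L_{k,b}(f,g)\ge1$ for all encoders of any dimension. Hence $f=g=0$ is a global minimizer for the hinge loss with any $k$, and for the logistic loss with $k=1$.*

*For $p=\infty$, the model is also $\epsilon$-separated.*

**Remark 12.** Zou and Liu (2023) propose adding a multiple of the layer norms to the ACL risk. For the losses in (c) and any positive regularization weight, the all-zero network is then the unique population minimizer. No head on this representation beats chance, even one trained for the specific task. Yet the tasks are almost perfectly solvable at a radius that can exceed the training radius, and clean contrastive learning can reach hinge risk at most $k\tau$.

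The construction has three parts. A Hadamard matrix supplies pairwise decisions that are consistent with each other but nearly uncorrelated with every ordering. A graph cover places consistent inputs at distance $1$ and inconsistent inputs at distance at least $\kappa_p$. A product of many copies makes the task-specific error exponentially small.

### 5.3 The Phase Transition

Define the worst-case price of sharing as
$$\Lambda_p(\kappa,m)=\sup_{\text{models in }\ell_p^m}\ \inf_s\ \sup_{k\ge1}\ \frac{R_k(s,\epsilon)}{R_k^*(\kappa\epsilon)}.$$
It does not depend on $\epsilon>0$, by scaling. Lemma 4 and Theorems 5 and 11 give the following.

**Corollary 13.** *Fix $p\in[1,\infty]$ and $\kappa>0$. As $m\to\infty$,*
$$\Lambda_p(\kappa,m)=\begin{cases}O(1),&\kappa>\kappa_p,\\ e^{\Theta(m)},&\kappa<\kappa_p.\end{cases}$$
*The same holds when the models are restricted to be non-overlapping and the scores to be tied mean classifiers.*

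## 6 Conclusion

Robustness of the individual tasks yields a dimension-free guarantee for a shared classifier when their radius exceeds the target radius by more than the factor $2^{\max\{1/p,1-1/p\}}$. In that regime ACL attains the guarantee. Below it, both the shared classifier and the ACL objective can fail completely.

The results have limits. The upper bounds use $|\mathcal C|$ features and make no computational claim, and the lower bound is a worst-case construction. The guarantee for *training* a tied encoder assumes separation, and under that assumption we prove sharpness only for $\ell_\infty$. At the critical value $\kappa=\kappa_p$ the price is bounded for $p\in\{1,\infty\}$, and we leave this value open for the other $p$.

## Appendix A. Proofs

### A.1 Proof of Lemma 4

The balls of radius $\kappa/2$ around the points are disjoint and lie in $B(0,1+\kappa/2)$, so comparing volumes gives the first bound. The second holds because the unit ball has diameter $2$.

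For the third, consider the linear map $(u_i)_{i\le N}\mapsto(u_i-u_j)_{i,j\le N}$, with uniform probability measures on both index sets. Its norm is at most $2$ on $L_1$ and $L_\infty$, and at most $\sqrt2$ on $L_2$. By the Riesz–Thorin theorem, its norm on $L_p$ is at most $\kappa_p$. Apply this to each coordinate of the points $v_1,\dots,v_N$ and sum:
$$\Big(1-\frac1N\Big)\kappa^p\le\frac1{N^2}\sum_{i,j}\|v_i-v_j\|_p^p\le\frac{\kappa_p^p}N\sum_i\|v_i\|_p^p\le\kappa_p^p.$$
Rearranging proves the claim. ∎

### A.2 Proof of Theorem 5

Call a family $G=(G_c)_{c\in\mathcal C}$ of compact, possibly empty sets *$t$-sparse* if
$$\rho\{c:\ G_c\cap B(x,2\epsilon)\ne\emptyset\}\le t\qquad\text{for all }x\in\mathbb R^m.$$
Its *missing mass* is $\mathbb P[x\notin G_c]$, where $c\sim\rho$ and $x\sim\mathcal D_c$. Let $w(t)$ be the infimum of the missing mass over $t$-sparse families. Then $w$ is non-increasing, and $w(t)=1$ for $t<\rho_{\min}:=\min_c\rho(c)$.

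We use two conventions.

- We replace $G_c$ by the support of the restriction of $\mathcal D_c$ to $G_c$. This preserves sparsity and missing mass. Afterwards $G_c\subseteq\operatorname{supp}\mathcal D_c$, and every nonempty relatively open subset of $G_c$ has positive $\mathcal D_c$-measure.
- Given finitely many sparse families, we fix $\epsilon'>\epsilon$ such that their sparsity bounds also hold for balls of radius $2\epsilon'$. This is possible. If $\rho(E)>t$ and the sets $G_c$, $c\in E$, are nonempty, then $x\mapsto\max_{c\in E}\operatorname{dist}(x,G_c)$ attains a minimum larger than $2\epsilon$, and there are finitely many $E$.

The following lemma extracts sparse families from task-specific classifiers.

**Lemma 14.** *For all $k\ge1$ and $\kappa>0$,*
$$\rho_{\min}\le\int_0^1w(y/k)\,dy\le2e\,N(\kappa)\,R_k^*(\kappa\epsilon).$$

*Proof.* The first inequality holds because $w=1$ below $\rho_{\min}$.

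For the second, put $N=N(\kappa)$ and $A=2eN$, and fix a classifier $h_{\mathcal T}$ for every task. Call $(\mathcal T,i,x)$ a *failure* if $h_{\mathcal T}(z)\ne i$ for some $z\in B(x,\kappa\epsilon)$. For fixed $x$, define
$$\beta(x,c)=\mathbb P_{\mathcal T,i}\big[(\mathcal T,i,x)\text{ is a failure}\ \big|\ c_i=c\big].$$
The mean of $\beta(x,c)$ over $c\sim\rho$ and $x\sim\mathcal D_c$ is the average risk of these classifiers.

Let $y\in(0,1)$. We claim that any compact sets $G_c\subseteq\{x:A\beta(x,c)\le y\}$ form a $(y/k)$-sparse family.

Suppose not. Then one ball of radius $2\epsilon$ contains points $v_c\in G_c$ for all $c$ in a set $E$ with $\rho(E)>y/k$. Put $q=\min\{\rho(E),1/k\}$, so that $kq>y$.

Join $c,c'\in E$ when $\|v_c-v_{c'}\|>2\kappa\epsilon$. This graph has no clique of more than $N$ vertices. By the theorem of Motzkin and Straus (1965), two independent draws from any distribution on such a graph are adjacent with probability at most $1-1/N$.

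Draw $\mathcal T$, and mark each index $i$ with $c_i\in E$ independently with probability $q/\rho(E)$. Overall, the indices are marked independently with probability $q$, and the classes at marked indices are independent draws from $\rho(\cdot\mid E)$. Let $F$ count the marked $i$ for which $(\mathcal T,i,v_{c_i})$ is a failure.

If two marked indices have points within distance $2\kappa\epsilon$, then $h_{\mathcal T}$ is wrong for one of them at the midpoint, so $F\ge1$. Therefore
$$\frac{(k+1)q\,y}{A}\overset{(i)}\ge\mathbb EF\overset{(ii)}\ge\binom{k+1}2q^2(1-q)^{k-1}\frac1N\overset{(iii)}\ge\frac{(k+1)q\cdot kq}{A}.$$
Here (i) uses $\beta(v_c,c)\le y/A$, (ii) considers the event that exactly two indices are marked, and (iii) uses $(1-q)^{k-1}\ge1/e$ for $q\le1/k$. This contradicts $kq>y$ and proves the claim.

By inner regularity, $w(y/k)\le\mathbb P[A\beta(x,c)>y]$. Integrate over $y$ and take the infimum over the classifiers. ∎

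*Proof of Theorem 5.* **The score.** Put $\xi=\rho_{\min}/25$. For each $j\ge1$, choose a $2^{-j}$-sparse family $G^j$ with missing mass at most $w(2^{-j})+\xi$. Only finitely many of these families contain a nonempty set. Put $G^0_c=\operatorname{supp}\mathcal D_c$, and fix $\epsilon'$ as above. Define
$$s(z,c)=\max\{j\ge0:\operatorname{dist}(z,G_c^j)<\epsilon'\},\qquad \operatorname{lev}(x,c)=\max\{j\ge0:x\in G^j_c\},$$
with $s=-1$ and $\operatorname{lev}=0$ when the respective set is empty. These choices do not depend on $k$ or $\kappa$.

Fix $c_0$ and $x\in G^0_{c_0}$, and put $i=\operatorname{lev}(x,c_0)$. Every $z\in B(x,\epsilon)$ has $s(z,c_0)\ge i$. If $s(z,c)\ge i$ for such a $z$, then $G_c^j$ meets $B(x,2\epsilon')$ for some $j\ge i$. The classes with this property have total weight at most $\sum_{j\ge i}2^{-j}=2^{1-i}$. Since $c_1,\dots,c_k$ are independent of $(x,c_0)$,
$$R_k(s,\epsilon)\le\mathbb E\min\{1,k2^{1-i}\}=\int_0^1\mathbb P[k2^{1-i}>y]\,dy.$$

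Given $y\in(0,1)$, let $j$ be the least integer with $k2^{1-j}\le y$. Then $j\ge2$ and $2^{-j}>y/(4k)$. The event $k2^{1-i}>y$ forces $i<j$, hence $x\notin G^j_{c_0}$. By both inequalities of Lemma 14,
$$R_k(s,\epsilon)\le\int_0^1w\Big(\frac y{4k}\Big)dy+\xi\le\Big(4+\frac1{25}\Big)\int_0^1w(y/k)\,dy\le22\,N(\kappa)R_k^*(\kappa\epsilon).$$

**Realization by a tied mean classifier.** Suppose the model is non-overlapping. We change the values of $s$, preserving every strict comparison, so that its matrix of class averages becomes positive definite.

Let $\lambda>1$. For $z\in X_a$, put $u(z,c)=\lambda^{\operatorname{lev}(z,a)+s(z,c)}$ if $s(z,c)\ge0$, and $u(z,c)=0$ otherwise. Then $U_{ac}=\mathbb E_{z\sim\mathcal D_a}u(z,c)$ is a polynomial in $\lambda$ with nonnegative coefficients. Its degree is
$$d_{ac}=\max\{i+j:\operatorname{dist}(G_a^i,G_c^j)<\epsilon'\},$$
and it is zero if no such pair $(i,j)$ exists. Indeed, almost every $z$ with $u(z,c)\neq0$ supplies the pair $(\operatorname{lev}(z,a),s(z,c))$. Conversely, for any such pair, the set $\{z\in G_a^i:\operatorname{dist}(z,G_c^j)<\epsilon'\}$ is nonempty and relatively open, so it has positive measure.

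Thus $U_{ac}$ and $U_{ca}$ both vanish or have the same degree. If $n_a$ is the largest $i$ with $G_a^i\neq\emptyset$, then $d_{aa}=2n_a$ and $d_{ac}\le n_a+n_c$.

For $a\ne c$, set $\omega_{ac}=\sqrt{U_{ca}/U_{ac}}$, or $1$ if both vanish. Set $\omega_{aa}=K>0$. Each $\omega_{ac}$ has a finite positive limit as $\lambda\to\infty$. The matrix $\Gamma_{ac}=\omega_{ac}U_{ac}$ is symmetric.

The rescaled matrix $(\lambda^{-n_a-n_c}\Gamma_{ac})$ converges as $\lambda\to\infty$. The off-diagonal entries of the limit do not depend on $K$, and the diagonal entries are positive multiples of $K$. Fix $K$ so that the limit is positive definite. Then fix $\lambda$ so large that $\Gamma$ is positive definite and $\lambda>\max\omega/\min\omega$.

For $z\in X_a$, put $\tilde s(z,c)=\omega_{ac}u(z,c)$. By the choice of $\lambda$, $s(z,c)>s(z,c')$ implies $\tilde s(z,c)>\tilde s(z,c')$. Hence $R_k(\tilde s,\epsilon)\le R_k(s,\epsilon)$ for every $k$.

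Finally, let $f(z)=\Gamma^{-1/2}\tilde s(z,\cdot)$, and let $\mathbf e_c$ be the standard basis of $\mathbb R^{|\mathcal C|}$. Then $\mathbb E_{\mathcal D_c}f=\Gamma^{-1/2}\Gamma\mathbf e_c=\Gamma^{1/2}\mathbf e_c$, so $s_{f,f}=\tilde s$. ∎

### A.3 Proof of Theorem 7

**A continuous score with small hinge risk.** Fix $J\ge1$ and $\xi>0$. For $j\in[J]$, choose a $(2^{-j}/k)$-sparse family $G^j$ with missing mass at most $w(2^{-j}/k)+\xi$. Fix $\epsilon'$ as in A.2. Let $\phi:[0,\infty]\to[0,1]$ be continuous, equal to $1$ on $[0,\epsilon]$ and to $0$ on $[\epsilon',\infty]$. Put
$$s(z,c)=\sum_{j=1}^J\phi\big(\operatorname{dist}(z,G_c^j)\big).$$

Given $(x,c_0)$, let $i\in\{0,\dots,J\}$ be largest such that $x\in G^j_{c_0}$ for all $1\le j\le i$. Let $Y_j$ indicate that $B(x,2\epsilon')$ meets $G^j_{c_l}$ for some $l\in[k]$, and put $Y_0=1$. Sparsity gives $\mathbb E[Y_j\mid x,c_0]\le2^{-j}$.

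On $B(x,\epsilon)$ we have $s(z,c_0)\ge i$, and $s(z,c_l)\le\sum_{j=1}^JY_j$ for $l\in[k]$. So
$$\sup_{z\in B(x,\epsilon)}\ell\big(\{s(z,c_0)-s(z,c_l)\}_l\big)\le\Big(1-i+\sum_{j=1}^JY_j\Big)_+\le\sum_{j=i}^JY_j.$$
The conditional mean of the right side is at most $2^{1-i}$. If $i<J$, then $x\notin G_{c_0}^{i+1}$. The adversarial hinge risk of $s$ is therefore at most
$$2^{1-J}+\sum_{j=1}^J2^{2-j}\big(w(2^{-j}/k)+\xi\big)\le2^{1-J}+4\xi+8\int_0^1w(y/k)\,dy,\tag{2}$$
where the $j$th term is compared with the integral over $[2^{-j-1},2^{-j}]$. By Lemma 14, the last term is at most $44N(\kappa)R_k^*(\kappa\epsilon)$. Since $J$ and $\xi$ are arbitrary, it remains to realize $s$ by encoders.

**Two encoders.** Take $f(z)=s(z,\cdot)$, and let $g=\mathbf e_c$ on $X_c$. Then $\bar g_l=\mathbf e_{c_l}$ almost surely, so $L_{k,b}(f,g)$ is bounded by (2). Approximate $g$ in $L_1(\sum_c\mathcal D_c)$ by continuous maps. The risks converge because $f$ is bounded and $\ell$ is Lipschitz.

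**One encoder.** Suppose the supports $S_c$ are at mutual distance at least $\Delta>\epsilon$, and take $\epsilon'<\Delta$. Let $\psi(r)=(1-r/(\Delta-\epsilon))_+$ and
$$f_c(z)=J^{-1/2}\max\big\{s(z,c),\ J\psi(\operatorname{dist}(z,S_c))\big\}.$$
This encoder is continuous and equals $\sqrt J\,\mathbf e_c$ on $S_c$. For $x\in S_{c_0}$ and $z\in B(x,\epsilon)$, we have $\sqrt Jf_{c_0}(z)\ge s(z,c_0)$, and $\sqrt Jf_c(z)=s(z,c)$ for $c\ne c_0$. Every margin is thus at least the corresponding margin of $s$, and $L_{k,b}(f,f)$ is bounded by (2). ∎

### A.4 Proof of Theorem 11

We begin with two general lemmas.

**Lemma 15.** *For every finite simple graph with vertex set $V$ and every $p\in[1,\infty]$, there are a dimension $d$, a finite set $Y\subset\ell_p^d$ and a surjection $\pi:Y\to V$ with fibers of equal size such that:*

*(i) for adjacent vertices, some bijection between their fibers moves every point by distance $1$;*

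*(ii) points over distinct non-adjacent vertices are at distance at least $\kappa_p$.*

*Proof.* Add a vertex $*$ adjacent to all of $V$, and let $E$ be the resulting edge set. The fiber over $\sigma\in V$ consists of the edge sets $\xi\in\{0,1\}^E$ whose odd-degree vertices are exactly $*$ and $\sigma$. Each fiber contains a single edge and is a coset of the cycle space over $\mathbb F_2$. So the fibers have equal size.

For adjacent $\sigma,\sigma'$, toggling the edge $\{\sigma,\sigma'\}$ is a bijection between their fibers that changes one coordinate. For distinct non-adjacent $\sigma,\sigma'$, the symmetric difference of two points in their fibers has odd-degree set $\{\sigma,\sigma'\}$, so it has at least two edges.

It remains to embed $\{0,1\}^E$ so that Hamming distance $1$ becomes $1$, and Hamming distance at least $2$ becomes at least $\kappa_p$. For $p\le2$, the identity works.

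For $p>2$, map $\xi$ to the function $r\mapsto\sum_e\xi_er_e$ in $L_p(\{\pm1\}^E)$ with the uniform probability measure. This space is isometric to a finite-dimensional $\ell_p$. One changed coordinate gives distance $\|r_e\|_p=1$. If at least two coordinates change, condition on two of the corresponding signs. Jensen's inequality then gives distance at least $\|r_e\pm r_{e'}\|_p=2^{1-1/p}$. ∎

The *maximal correlation* of two finitely valued random variables $c,c'$ is the least $\lambda\ge0$ such that $|\operatorname{Cov}(F(c),F'(c'))|\le\lambda\sqrt{\operatorname{Var}F(c)\operatorname{Var}F'(c')}$ for all real functions $F,F'$. For independent pairs $(c^l,c'^l)$, the maximal correlation of the two resulting vectors is the maximum over the pairs (Witsenhausen, 1975).

**Lemma 16.** *Let $(c,c')$ have maximal correlation at most $t^{-3/2}$, where $t$ is a positive integer. Let $\tilde c,\tilde c'$ be independent with the same respective marginals. For every real function $\varphi$,*
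$$\mathbb P[\varphi(c)>\varphi(c')]\le\mathbb P[\varphi(\tilde c)>\varphi(\tilde c')]+\frac3{2t}.$$

*Proof.* Put $F(v)=\mathbb P[\varphi(c')<v]$ and $F^+(v)=\mathbb P[\varphi(c')\le v]$. Using independent randomness, draw $U$ uniformly between $F(\varphi(c'))$ and $F^+(\varphi(c'))$. Then $U$ is uniform on $[0,1]$, and $\varphi(c')<\varphi(c)$ implies $U\le F(\varphi(c))$.

Let $E_j$ be the event $\lceil tF(\varphi(c))\rceil=j$. The function $\mathbb P[U\le j/t\mid c']$ has mean $j/t$ and variance at most $1/4$. Hence
$$\mathbb P[\varphi(c)>\varphi(c')]\le\sum_{j=1}^t\mathbb P[E_j,\,U\le j/t]\le\sum_{j=1}^t\Big(\frac jt\,\mathbb P[E_j]+\frac{\sqrt{\mathbb P[E_j]}}{2t^{3/2}}\Big)\le\mathbb EF(\varphi(c))+\frac1t+\frac1{2t},$$
where the last step uses the Cauchy–Schwarz inequality. Finally, $\mathbb EF(\varphi(c))=\mathbb P[\varphi(\tilde c)>\varphi(\tilde c')]$. ∎

**Step 1: arrangements.** Choose a power of two $t\ge2$ with $3/(2t)\le\eta$, and put $n=2t^3$. Let $H_0$ be a Hadamard matrix of order $n/2$, and let
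$$H=\begin{pmatrix}H_0&-H_0\\-H_0&H_0\end{pmatrix}.$$
The matrix $H$ has distinct rows, distinct columns, zero row and column sums, and operator norm $\sqrt{2n}$.

For an integer $q\ge n$, let $I=[q]$, let $\mathcal J$ be the family of $(n/2)$-element subsets of $I$, and let $\Omega=I\sqcup\mathcal J$. A pair $(i,j)\in I\times\Omega$ has

- type $0$ if $j\in I$;
- type $+1$ if $j\in\mathcal J$ and $i\notin j$;
- type $-1$ if $j\in\mathcal J$ and $i\in j$.

Permutations of $I$ act on $\Omega$ and preserve types. They act transitively on the pairs of type $+1$, and on those of type $-1$. A uniform pair has type $+1$ with probability
$$1-\delta:=\frac{|\mathcal J|}{|\Omega|}\Big(1-\frac n{2q}\Big).$$
Since $\delta\to0$ as $q\to\infty$, we can fix $q$ and then $\zeta\in(0,1/2)$ such that
$$0<\delta<1/4,\qquad(1-4\delta)^{1/p}\kappa_p>\kappa(1+2\zeta).\tag{3}$$

Let $\Sigma$ be an alphabet with $|\Sigma|=|\Omega|$. An *arrangement* is a bijection $\sigma:\Sigma\to\Omega$. A letter $a$ is *resident* in $\sigma$ if $\sigma(a)\in I$. In that case the type of $(a,a')$ in $\sigma$ is the type of $(\sigma(a),\sigma(a'))$. Write $a\succ_\sigma a'$ if this type is $+1$.

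Two arrangements $\sigma,\sigma'$ are *compatible* if no letters satisfy both $a\succ_\sigma a'$ and $a'\succ_{\sigma'}a$. Every arrangement is compatible with itself.

We need one specific compatible pair. Choose distinct letters $a_1,\dots,a_n,b_1,\dots,b_n$ and $q-n$ further letters. Let $\sigma_0$ and $\sigma_1$ both map the further letters onto $I\setminus[n]$, and let
$$\sigma_0(a_u)=u,\quad\sigma_0(b_v)=\{u:H_{uv}=-1\},\qquad\sigma_1(b_v)=v,\quad\sigma_1(a_u)=\{v:H_{uv}=+1\}.$$
By the properties of $H$, these assignments are injective and take values in $\Omega$, so they extend to arrangements. By construction,
$$(a_u,b_v)\text{ has type }H_{uv}\text{ in }\sigma_0,\qquad(b_v,a_u)\text{ has type }-H_{uv}\text{ in }\sigma_1.\tag{4}$$

Suppose $a\succ_{\sigma_0}a'$ and $a'\succ_{\sigma_1}a$. Then $a$ is resident only in $\sigma_0$, and $a'$ only in $\sigma_1$. So $(a,a')=(a_u,b_v)$ for some $u,v$, which contradicts (4). Thus $\sigma_0$ and $\sigma_1$ are distinct and compatible.

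**Step 2: one block and an attack on it.** Apply Lemma 15 to the graph whose vertices are the arrangements and whose edges are the distinct compatible pairs. Let $P_a$ be uniform on the points $y\in Y$ for which $a$ is resident in $\pi(y)$.

Let $Q$ be the law of $(y,a,a')$, where $a,a'$ are independent uniform letters and $y\sim P_a$. Since the fibers have equal size, $Q$ can also be described as follows. The point $y$ is uniform on $Y$, and with $\sigma=\pi(y)$, the pair $(\sigma(a),\sigma(a'))$ is uniform on $I\times\Omega$ and independent of $y$.

**Lemma 17.** *One can generate $(y,a,a')\sim Q$ together with a finitely valued variable $W$ and a fair bit $\iota$ independent of $W$ such that:*

*(i) some point $z(W)$ satisfies $\|z(W)-y\|_p\le1/2$;*

*(ii) there are distributions $\nu_0^W,\nu_1^W$ on $\Sigma$ such that, given $(W,\iota)$, the letters $a$ and $a'$ have marginals $\nu_\iota^W$ and $\nu_{1-\iota}^W$ and maximal correlation at most $t^{-3/2}$.*

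*Proof.* Draw $\theta\in\{0,\pm1\}$ as the type of a uniform pair in $I\times\Omega$, and draw $\iota$ independently.

If $\theta=0$, draw $y$ uniformly, and let $a,a'$ be independent uniform residents of $\pi(y)$. Put $W=(\theta,y)$ and $z=y$. This gives $Q$ conditioned on type $0$, and (i) and (ii) hold.

If $\theta=\pm1$, draw independent uniform permutations $\alpha$ of $\Sigma$ and $\chi$ of $I$, and put $\sigma_j'=\chi\circ\sigma_j\circ\alpha^{-1}$ for $j=0,1$. These two arrangements are again distinct and compatible. Draw $y_0$ uniformly over $\sigma_0'$, and let $y_1$ be its partner over $\sigma_1'$ under Lemma 15(i). Put $W=(\theta,\alpha,\chi,y_0)$ and $z=(y_0+y_1)/2$. The output is defined as follows.

- If $\iota=0$, draw $(u,v)$ uniformly subject to $H_{uv}=\theta$, and output $(y_0,\alpha(a_u),\alpha(b_v))$.
- If $\iota=1$, draw $(u,v)$ uniformly subject to $H_{uv}=-\theta$, and output $(y_1,\alpha(b_v),\alpha(a_u))$.

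Property (i) holds because $\|y_0-y_1\|_p=1$.

To identify the law of the output, condition on $(\theta,\iota,u,v)$. For every $\chi$, the arrangement $\sigma'_\iota$ is uniform because $\alpha$ is uniform. So $y$ is uniform on $Y$ and independent of $\chi$. By (4), the pair $(\sigma'_\iota(a),\sigma'_\iota(a'))$ is the image under $\chi$ of a fixed pair of type $\theta$. It is therefore uniform among the pairs of that type and independent of $y$. This is $Q$ conditioned on type $\theta$.

Given $(W,\iota)$, the pair $(u,v)$ has law $(1\pm H_{uv})/n^2$. Its marginals are uniform, and its maximal correlation is at most $\|H\|/n=t^{-3/2}$. So (ii) holds with $\nu_0^W$ uniform on the letters $\alpha(a_u)$ and $\nu_1^W$ uniform on the letters $\alpha(b_v)$. ∎

**Step 3: the model.** By rescaling, it suffices to treat $\epsilon=1/2+\zeta$. Put $m_0=d+|\Sigma|$ and $r=\lfloor m/m_0\rfloor$, so that $r\ge m/(2m_0)$. The classes are the words $c=(c^1,\dots,c^r)\in\Sigma^r$, and $\rho$ is uniform. An input of class $c$ is
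$$x=\big(r^{-1/p}y^1,\dots,r^{-1/p}y^r,\ T_c\big),\qquad y^l\sim P_{c^l}\text{ independently},$$
padded with zeros to dimension $m$.

The tags $T_c\in\mathbb R^{r|\Sigma|}$ are distinct vectors. For $p<\infty$ we choose them with norm at most $\zeta$, and for $p=\infty$ we choose them in $\{\pm1/2\}^{r|\Sigma|}$. The tags make the model non-overlapping. For $p=\infty$, they put distinct classes at distance at least $1>\epsilon$.

**Step 4: proof of (a).** Call $x\in\operatorname{supp}\mathcal D_c$ *safe against* $c'$ if $c^l\succ_{\pi(y^l)}c'^l$ in at least $(1-2\delta)r$ blocks. For random $c,c'$ and $x\sim\mathcal D_c$, the triples $(y^l,c^l,c'^l)$ are independent with law $Q$. By Hoeffding's inequality, $x$ is unsafe with probability at most $e^{-2\delta^2r}$.

Suppose that $x$ of class $c$ is safe against $c'$, and that $x'$ of class $c'$ is safe against $c$. In at least $(1-4\delta)r$ blocks their arrangements are incompatible, hence distinct and non-adjacent. Lemma 15(ii) and (3) give
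$$\|x-x'\|_p\ge(1-4\delta)^{1/p}\kappa_p>2\kappa\epsilon.$$

For a task $(c_0,\dots,c_k)$, predict $i$ on $B(x,\kappa\epsilon)$ whenever $x\in\operatorname{supp}\mathcal D_{c_i}$ is safe against every $c_j$ with $j\ne i$. Predict arbitrarily elsewhere. Balls with different labels are disjoint, so this classifier is well defined. A union bound gives
$$R_k^*(\kappa\epsilon)\le ke^{-2\delta^2r}\le ke^{-\gamma m},\qquad\gamma=\delta^2/m_0.$$

**Step 5: proof of (b).** Since $R_k(s,\epsilon)\ge R_1(s,\epsilon)$, we may take $k=1$. Generate $(x,c,c')$ by applying Lemma 17 independently in each block. Write $\mathbf W=(W^l)_l$ and $\boldsymbol\iota=(\iota^l)_l$. The point
$$z=\big(r^{-1/p}z(W^1),\dots,r^{-1/p}z(W^r),\ 0\big)$$
lies in $B(x,\epsilon)$ and depends only on $\mathbf W$.

Given $(\mathbf W,\boldsymbol\iota)$, the blocks are independent. So $c$ has law $\nu_{\boldsymbol\iota}=\bigotimes_l\nu_{\iota^l}^{W^l}$, the word $c'$ has law $\nu_{\mathbf 1-\boldsymbol\iota}$, and their maximal correlation is at most $t^{-3/2}$. Apply Lemma 16 conditionally, with $\varphi=s(z,\cdot)$, and average:
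$$1-R_1(s,\epsilon)\le\mathbb P[s(z,c)>s(z,c')]\le\mathbb P[s(z,\tilde c)>s(z,\tilde c')]+\eta.$$
Here $\tilde c\sim\nu_{\boldsymbol\iota}$ and $\tilde c'\sim\nu_{\mathbf 1-\boldsymbol\iota}$ are conditionally independent.

The vector $\boldsymbol\iota$ is uniform and independent of $\mathbf W$, and complementing it swaps the two laws. Hence $(\tilde c,\tilde c')$ is exchangeable given $\mathbf W$. The last probability is therefore at most $1/2$, which proves (b).

**Step 6: proof of (c).** Use the same coupling with $(c_0,c_1)=(c,c')$, and draw the remaining classes and all key samples afresh. Given $\mathbf W$, the words $c$ and $c'$ have the same law. Therefore
$$\mathbb E\big[f(z)^\top(\bar g_0-\bar g_1)\big]=\mathbb E\big[s_{f,g}(z,c)-s_{f,g}(z,c')\big]=0.$$
All variables take finitely many values, so these expectations exist. Consequently,
$$L_{k,b}(f,g)\overset{(i)}\ge\mathbb E\,\ell\big(f(z)^\top(\bar g_0-\bar g_1)\big)\overset{(ii)}\ge\ell(0)=1.$$
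Here (i) holds because $z\in B(x,\epsilon)$ and dropping negatives cannot increase either loss, and (ii) is Jensen's inequality. The zero encoders have risk $1$ for the hinge loss with any $k$, and for the logistic loss with $k=1$. ∎
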